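\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On variational inequalities whose operator\\ is smooth only near a solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal proximal methods solve a monotone variational inequality in
$O(1/\eps)$ iterations if the operator is Lipschitz on the whole feasible set.
F.\,S.~Stonyakin observed the same rate numerically for a discontinuous operator.
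We ask where smoothness is actually needed, and show that one ball around one
solution is enough. No strong monotonicity or error bound is assumed, and the
iterates need not enter the ball. Let the ball have radius $r$ and lie in a
feasible set of diameter $D$, and let the operator be H\"older on it with
exponent $\nu$ and constant $L_\nu$. Then the dimension-free deterministic oracle
complexity in the Euclidean setting is of exact order
\[
\frac{D^2}{r^2}+\Bigl(\frac{L_\nu D^{2+\nu}}{r\eps}\Bigr)^{2/(1+\nu)} .
\]
It is attained without knowledge of $\nu$, $L_\nu$ or $r$. For bounded operators,
the same order in $\eps$ is obtained for mixed variational inequalities, boundary
solutions, arbitrary prox-functions and inexact auxiliary problems. A planar
example shows that the usual backtracking method can need order $\eps^{-2}$
iterations even if the operator is linear near its unique solution.
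\end{abstract}

\section{Introduction}

Variational inequalities (VIs) with monotone operators cover convex programs,
convex-concave saddle problems and many equilibrium models. The basic algorithms
for them are the extragradient method of G.\,M.~Korpelevich \cite{Kor} and the
Mirror Prox method of A.\,S.~Nemirovski \cite{Nem}. Following an idea of
Yu.\,E.~Nesterov \cite{Nes15}, \emph{universal} versions of Mirror Prox have been
developed \cite{GMP,BL,EN}. If the operator $g$ satisfies
\begin{equation}\label{holder}
\|g(x)-g(y)\|_*\le L_\nu\|x-y\|^\nu
\end{equation}
on the whole feasible set for some $\nu\in[0,1]$, the method of \cite{GMP} reaches
accuracy $\eps$ in $O(\eps^{-2/(1+\nu)})$ iterations without knowing $\nu$ or
$L_\nu$. A single discontinuity of $g$ forces $\nu=0$, and the guarantee becomes
$O(\eps^{-2})$.

F.\,S.~Stonyakin \cite{Ston} extended this approach to equilibrium problems that
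admit a $(\delta,L)$-model. He tested it on a constrained
Fermat--Torricelli--Steiner problem, whose operator is discontinuous, and the
iteration count grew only like $1/\eps$. The experiment suggests the question
studied here: \emph{on which part of the feasible set must a monotone operator be
smooth for the fast rate to be attainable?}

Let $Q\subset\R^n$ be a convex compact set, $g:Q\to\R^n$ a single-valued monotone
operator, possibly discontinuous, and $h$ a continuous convex function on $Q$. As
in \cite{Ston}, a \emph{mixed VI} is described by the functional
\begin{equation}\label{psi}
\psi(x,y)=\ip{g(y)}{x-y}+h(x)-h(y).
\end{equation}
It is convex in $x$, and $\psi(x,y)+\psi(y,x)\le0$. A \emph{solution} is a point
$x_*\in Q$ with $\psi(x,x_*)\ge0$ for all $x\in Q$. The quality of a point
$\tilde y\in Q$ is measured by
\[
\Gap(\tilde y)=\sup_{x\in Q}\psi(\tilde y,x).
\]
We replace the global condition \eqref{holder} by the following one.

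\begin{definition}\label{deflocal}
The operator $g$ is \emph{$(\nu,L_\nu,r)$-smooth near a solution} if, for some
solution $x_*$ and the ball $B=\{x\in\R^n:\|x-x_*\|\le r\}$, it is defined and
monotone on $Q\cup B$ and satisfies \eqref{holder} for $x,y\in B$.
\end{definition}

For convex \emph{minimization}, it is well known that only the behaviour near the
minimizer matters. The rate of the normalized subgradient method is governed by
the growth of the objective at the minimizer (\cite[Section 3.2]{Nes04},
\cite{Grim}; see also \cite{GTD}). That argument turns a cutting plane passing
close to the minimizer into a bound on the function value. It does not carry over
to VIs: for a rotation field, every cutting plane passes through the solution.

For VIs, several relaxations of the Lipschitz condition are known. They include
local Lipschitz continuity \cite{Mal}, relative Lipschitzness \cite{Ston,CST} and
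$(L_0,L_1)$-Lipschitz continuity (see \cite{RFGS} for recent complexity bounds).
All of them are imposed throughout the feasible set. Cocoercivity with respect to
the solution \cite{Loi} allows discontinuities but excludes rotations. To our
knowledge, the best dimension-free bound available under
Definition~\ref{deflocal} has been $O(\eps^{-2})$, for bounded operators.

The main results of the paper are as follows.

-- Smoothness near one solution gives a quantitative description of the operator
on all of $Q$. It differs from a H\"older operator by an error controlled by
$-\psi(x_*,\cdot)$ (Theorem~\ref{thmodel}).

-- An adaptive proximal method with a computable stopping criterion then solves a
mixed VI with a bounded operator in $O(\eps^{-2/(1+\nu)})$ iterations
(Theorem~\ref{thprox}). This gives the rate $O(1/\eps)$ for
Fermat--Torricelli--Steiner problems whose solution avoids the kinks
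(Example~\ref{exFTS}).

-- For interior solutions, the oracle complexity is determined up to an absolute
constant, with no assumption except monotonicity outside the ball
(Theorems~\ref{thnorm} and~\ref{thlower}). Compared with the global case, $L_\nu$
is multiplied by $D/r$ and a term $D^2/r^2$ is added. In contrast to minimization,
smoothness at the solution point alone does not suffice (Remark~\ref{remcalm}).

-- The backtracking method of \cite{Ston} does not adapt to smoothness near a
solution, even in the plane (Theorem~\ref{thback}).

\section{An adaptive proximal method for mixed variational inequalities}

Let $d$ be a differentiable prox-function that is $1$-strongly convex on $Q$ with
respect to $\|\cdot\|$. Let $V(x,y)=d(x)-d(y)-\ip{\nabla d(y)}{x-y}$, and let
$x^0$ be the minimizer of $d$ on $Q$. Fix $D>0$ such that
\[
V(x,x^0)\le D^2/8\qquad\forall x\in Q .
\]
Then the diameter of $Q$ is at most $D$. Given a solution $x_*$, put
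\[
\gamma(y)=-\psi(x_*,y).
\]
Since $\psi(y,x_*)\ge0$, we have
\begin{equation}\label{gamma}
\gamma(y)\ge\ip{g(y)-g(x_*)}{y-x_*}\ge0\qquad\forall y\in Q .
\end{equation}

In a $(\delta,L)$-model, the deviation from smoothness is a constant $\delta$. We
let it depend on the point through $\gamma$.

\begin{definition}\label{defmodel}
Let $\nu\in[0,1]$, $K\ge0$ and $0<\rho\le D$. The operator $g$ has a
\emph{$(\nu,K,\rho)$-model relative to a solution $x_*$} if there is
$\tilde g:Q\to\R^n$ such that, for all $x,y\in Q$ and $0<s\le\rho$,
\[
\|\tilde g(x)-\tilde g(y)\|_*\le K\|x-y\|^\nu,\qquad
\|g(y)-\tilde g(y)\|_*\le Ks^\nu+\frac{\gamma(y)}{s}.
\]
\end{definition}

Here $0^0=1$. We use the model only through its consequence
\begin{equation}\label{star}
\|g(x)-g(y)\|_*\le K\|x-y\|^\nu+2Ks^\nu+\frac{\gamma(x)+\gamma(y)}{s},
\qquad 0<s\le\rho .
\end{equation}
Thus $g$ can jump only where $\gamma$ is large, and a query at such a point brings
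a method closer to $x_*$.

\begin{theorem}\label{thmodel}
If $g$ is $(\nu,L_\nu,r)$-smooth near a solution $x_*$ and $0<r\le D$, then $g$
has a $(\nu,K,\rho)$-model relative to $x_*$ with
\[
K=\frac{2L_\nu D}{r},\qquad\rho=\frac r2 .
\]
\end{theorem}

\begin{proof}
Translate so that $x_*=0$. Put $G=g-g(0)$ and $t=r/(2D)$, and define
\[
\tilde g(y)=g(0)+t^{-1}G(ty),\qquad y\in Q .
\]
Since $\|ty\|\le r/2$, this operator is H\"older on $Q$ with constant
$L_\nu t^{\nu-1}\le L_\nu/t=K$.

Fix $y\in Q$ and a vector $e$ with $\|e\|=s\le r/2$. Then $w=ty+e\in B$, and
\[
y-w=(1-t)y-e=(t^{-1}-1)w-t^{-1}e .
\]
Monotonicity for the pairs $(y,w)$ and $(w,0)$ gives
\begin{align*}
(1-t)\ip{G(y)}{y}-\ip{G(y)}{e}
&\ge(t^{-1}-1)\ip{G(w)}{w}-t^{-1}\ip{G(w)}{e}\\
&\ge-t^{-1}\ip{G(w)}{e}.
\end{align*}
By \eqref{gamma}, it follows that $\ip{G(y)-t^{-1}G(w)}{e}\le\gamma(y)$. Also
$\|G(w)-G(ty)\|_*\le L_\nu s^\nu$. Hence
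\[
\ip{g(y)-\tilde g(y)}{e}\le Ks^{1+\nu}+\gamma(y).
\]
It remains to maximize over $\|e\|=s$.
\end{proof}

Testing monotonicity against the points of a ball is the classical way to bound
the \emph{size} of a monotone operator \cite{Bre}. The additional step here is the
comparison with the dilation $\tilde g$, which transfers \emph{smoothness} from
the ball to $Q$.

The method below is optimistic dual averaging with a step of AdaGrad type. Methods
of this kind are known \cite{RS,HAM,EN}, as is the device of bounding the regret
in terms of itself \cite{LYC}. Our contribution is the guarantee under
\eqref{star}. As in \cite{Ston}, we call $y\in Q$ a
\emph{$\tilde\delta$-minimizer} of a convex function if it has a subgradient $\xi$
at $y$ with $\ip{\xi}{y-x}\le\tilde\delta$ for all $x\in Q$.

\begin{algorithm}[h!]
\caption{Adaptive method for mixed variational inequalities.}\label{alg1}
Set $y^0=x^0$ and $H_0=0$. For $k=1,2,\dots$:
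\begin{itemize}
\item[1.] Put $L^k=H_{k-1}/D$ and find a $\tilde\delta$-minimizer $y^k$ on $Q$ of
\[
\sum_{i=1}^{k-1}\psi(x,y^i)+\psi(x,y^{k-1})+L^kV(x,x^0).
\]
\item[2.] Put $\Delta_k=\|g(y^k)-g(y^{k-1})\|_*$ and
$H_k=(H_{k-1}^2+\Delta_k^2)^{1/2}$.
\item[3.] \textbf{If} $3DH_k\le\eps k$, \textbf{then} stop and return
$\tilde y=\frac1k\sum_{i=1}^ky^i$.
\end{itemize}
\end{algorithm}

Each iteration uses one value of $g$ and one composite prox-step. Write
$M=\sup_{x,y\in Q}\|g(x)-g(y)\|_*$.

\begin{theorem}\label{thprox}
When Algorithm~\ref{alg1} stops, $\Gap(\tilde y)\le\eps+\tilde\delta$. If
$\tilde\delta\le\eps/3$, $M<\infty$ and $g$ has a $(\nu,K,\rho)$-model relative to
a solution, then the number of iterations is at most
\begin{equation}\label{count}
1+\max\left\{\Bigl(\frac{450KD^{1+\nu}}{\eps}\Bigr)^{\frac2{1+\nu}},\
\frac{96MD^2}{\rho\eps}\right\}.
\end{equation}
In particular, if $g$ is $(\nu,L_\nu,r)$-smooth near a solution and $r\le D$, it is
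\[
O\left(1+\Bigl(\frac{L_\nu D^{2+\nu}}{r\eps}\Bigr)^{\frac2{1+\nu}}
+\frac{MD^2}{r\eps}\right).
\]
\end{theorem}

\begin{proof}
Let $\Phi_k(x)=\sum_{i=1}^k\psi(x,y^i)$ and
$a_k=\Phi_{k-1}(y^k)+L^kV(y^k,x^0)$, so that $a_1=0$. By \eqref{psi},
\[
\psi(x,y^k)=\psi(x,y^{k-1})-\psi(y^k,y^{k-1})+\ip{g(y^k)-g(y^{k-1})}{x-y^k}.
\]
The function in step 1 is $L^k$-strongly convex. Therefore, for all $x\in Q$,
\[
\Phi_k(x)+L^kV(x,x^0)\ge a_k+\frac{L^k}2\|x-y^k\|^2-\Delta_k\|x-y^k\|-\tilde\delta .
\]
For $k<N$ we substitute $x=y^{k+1}$. The left side is then at most $a_{k+1}$,
because $L^k\le L^{k+1}$. For $k=N$ we keep $x$ arbitrary. Put
$\sigma_k=\|y^{k+1}-y^k\|$ for $k<N$ and $\sigma_N=\|x-y^N\|$. Summation gives
\[
-\Phi_N(x)\le\frac{DH_N}8
+\sum_{k=1}^N\Bigl(\Delta_k\sigma_k-\frac{H_{k-1}}{2D}\sigma_k^2\Bigr)+N\tilde\delta .
\]
Since $\sigma_k\le D$ and $\Delta_k^2\le2H_k(H_k-H_{k-1})$, we have
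\[
\frac{H_k-H_{k-1}}{2D}\sigma_k^2\le\frac D2(H_k-H_{k-1}),\qquad
\Delta_k\sigma_k-\frac{H_k}{4D}\sigma_k^2\le2D(H_k-H_{k-1}).
\]
Consequently,
\begin{equation}\label{regret}
-\Phi_N(x)+\frac1{4D}\sum_{k=1}^{N-1}H_k\sigma_k^2\le3DH_N+N\tilde\delta .
\end{equation}
Convexity and monotonicity give $\psi(\tilde y,x)\le-\Phi_N(x)/N$, which proves
the first assertion.

Now suppose that the stopping criterion fails at iteration $N$, and write $H=H_N$.
Then $N\tilde\delta\le N\eps/3<DH$. With $x=x_*$, inequality \eqref{regret} yields
\begin{equation}\label{budget}
\sum_{k=1}^N\gamma(y^k)+\frac1{4D}\sum_{k=1}^{N-1}H_k\sigma_k^2\le4DH .
\end{equation}
We claim that
\begin{equation}\label{Hbound}
H\le\max\bigl\{150KD^\nu N^{(1-\nu)/2},\ 32MD/\rho\bigr\}.
\end{equation}
Assume $H>32MD/\rho$. In particular, $M<H/32$. Let $j\ge1$ be the first index with
$H_j\ge H/2$. Then $H_j^2\le H^2/4+M^2$. In the rest of the proof, sums run over
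$j<k\le N$. The choice of $j$ and \eqref{budget} give
\[
\sum\Delta_k^2\ge0.74H^2,\qquad\sum\sigma_{k-1}^2\le32D^2,\qquad
\sum\bigl(\gamma(y^k)+\gamma(y^{k-1})\bigr)\le8DH .
\]
Put $s_k=32D\Delta_k/H$. Then $s_k\le\rho$ and $\sum s_k^2\le(32D)^2$. Apply
\eqref{star} to $y^k,y^{k-1}$ with $s=s_k$, and multiply by $\Delta_k$:
\[
\Delta_k^2\le K\Delta_k(\sigma_{k-1}^\nu+2s_k^\nu)
+\frac H{32D}\bigl(\gamma(y^k)+\gamma(y^{k-1})\bigr).
\]
This also holds when $\Delta_k=0$. If $b_k\ge0$ and $\sum b_k^2\le A^2$, H\"older's
inequality gives $\sum\Delta_kb_k^\nu\le HA^\nu N^{(1-\nu)/2}$. Hence
\[
0.74H^2\le(6+64)KD^\nu HN^{(1-\nu)/2}+0.25H^2,
\]
and \eqref{Hbound} follows. Together with $\eps N<3DH$, it gives \eqref{count}.
\end{proof}

\begin{remark}
The method uses only $D$ and $\eps$, so \eqref{count} holds with the best
admissible $\nu$, $K$, $\rho$ and $x_*$. If \eqref{holder} holds on all of $Q$, the
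choice $\tilde g=g$, $\rho=D$ recovers the usual universal bound. For the composite
saddle problems of \cite[Section 3]{Ston}, the duality gap of $\tilde y$ is at most
$\sup_x(-\Phi_N(x)/N)$, so it is also bounded by $\eps+\tilde\delta$.
\end{remark}

\begin{example}\label{exFTS}
Consider the Fermat--Torricelli--Steiner problem in the Euclidean norm, with
objective and constraints
\[
f(u)=\sum_k\|u-A_k\|,\qquad\varphi_p(u)=\sum_j\alpha_{pj}|u_j|-1\le0,
\qquad\alpha_{pj}\ge0 .
\]
Let $F_\lambda(u)=f(u)+\ip{\lambda}{\varphi(u)}$ on a product $Q=U\times\Lambda$ of
convex compact sets, where $\Lambda\subset\R^m_+$. We use the monotone operator
$g(u,\lambda)=(\nabla F_\lambda(u),-\varphi(u))$, with any choice of subgradients.
It need not stay monotone for negative multipliers, so we verify
Definition~\ref{defmodel} directly.

Let $(u_*,\lambda_*)$ be a saddle point such that $u_*$ differs from every $A_k$
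and has no zero coordinate. Put $\rho=\min\{D,\min_j|u_{*j}|\}$ and
$K_1=\frac12\sum_k\|u_*-A_k\|^{-1}$. For $\|w\|\le\rho$,
\[
F_\lambda(u)+\ip{\nabla F_\lambda(u)}{u_*+w-u}\le F_\lambda(u_*+w)
\le F_\lambda(u_*)+\ip{\nabla F_\lambda(u_*)}{w}+K_1\|w\|^2 .
\]
Moreover, $F_\lambda(u_*)\le F_{\lambda_*}(u)$ and
\[
\gamma(u,\lambda)=\ip{\nabla F_\lambda(u)}{u-u_*}-F_\lambda(u)+F_{\lambda_*}(u).
\]
Therefore
\[
\ip{\nabla F_\lambda(u)-\nabla F_\lambda(u_*)}{w}\le K_1\|w\|^2+\gamma(u,\lambda).
\]
Let $K_2$ be the Lipschitz constant of $\varphi$. The operator
$\tilde g(u,\lambda)=(\nabla F_\lambda(u_*),-\varphi(u))$ is $K_2$-Lipschitz, so it
provides a $(1,\max\{K_1,K_2\},\rho)$-model. Thus Algorithm~\ref{alg1} stops after
$O(1/\eps)$ iterations, however often it meets the discontinuities of $g$.
\end{example}

\section{On the oracle complexity for interior solutions}

In this section the norm is Euclidean, $h=0$, and the ball $B$ of
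Definition~\ref{deflocal} lies in $Q$. In particular, $g(x_*)=0$. The number $D$
may be any upper bound for the diameter of $Q$. We first remove the dependence on
$M$, and then show that the resulting bound is optimal.

For $p\in Q$, put $\hat g(p)=g(p)/\|g(p)\|$. If the method meets a point $p\in Q$
with $g(p)=0$, it returns this exact solution. For $p\notin Q$, let $\hat g(p)$ be
the unit vector along $p-\pi_Q(p)$, where $\pi_Q$ is the projection onto $Q$. Then
\begin{equation}\label{outside}
\ip{\hat g(p)}{p-x}\ge0\quad\forall x\in Q,\qquad
\ip{\hat g(p)}{p-x_*}\ge r\qquad(p\notin Q).
\end{equation}
The second inequality is the first one with $x=x_*+r\hat g(p)$. Normalization and
this treatment of infeasible points are standard \cite{Nes04,NOR}. Unlike the
extragradient method, the next algorithm uses both points of an iteration in the
update and in the output.

\begin{algorithm}[h!]
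\caption{Normalized method for interior solutions.}\label{alg2}
Fix $N$ and $x^0\in Q$, and put $s=4D/\sqrt N$.
\begin{itemize}
\item[1.] For $k=0,\dots,N-1$, compute
\[
y^k=x^k-s\hat g(x^k),\qquad x^{k+1}=x^k-\frac s4\bigl(\hat g(x^k)+\hat g(y^k)\bigr).
\]
\item[2.] Let $P$ be the list of those $x^k,y^k$, $k<N$, that lie in $Q$. Return
\[
\tilde y=\frac1S\sum_{p\in P}\frac p{\|g(p)\|},\qquad\text{where }
S=\sum_{p\in P}\frac1{\|g(p)\|}.
\]
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thnorm}
Unless Algorithm~\ref{alg2} finds an exact solution,
$\Gap(\tilde y)\le9Ns/(8S)$. If moreover $g$ is $(\nu,L_\nu,r)$-smooth near a
solution, $B\subset Q$ and $N\ge6400D^2/r^2$, then
\[
\frac{9Ns}{8S}\le\frac{1600L_\nu D}{r}\Bigl(\frac{4D}{\sqrt N}\Bigr)^{1+\nu}.
\]
\end{theorem}

\begin{proof}
Fix $x\in Q$. Put $\xi(p)=\ip{\hat g(p)}{p-x}$ and
$c_k=\ip{\hat g(x^k)}{\hat g(y^k)}$. Expanding the square gives
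\[
\frac2s\bigl(\|x^k-x\|^2-\|x^{k+1}-x\|^2\bigr)
=\xi(x^k)+\xi(y^k)+\frac s4(3c_k-1)=:T_k .
\]
Hence
\begin{equation}\label{sumT}
\sum_{k=0}^{N-1}T_k\le\frac{2D^2}s=\frac{Ns}8 .
\end{equation}
The last summand of $T_k$ is at least $-s$. By \eqref{outside}, it follows that
$\sum_{p\in P}\xi(p)\le9Ns/8$. Monotonicity gives
$\ip{g(x)}{\tilde y-x}\le S^{-1}\sum_{p\in P}\xi(p)$, which proves the first
assertion.

Now take $x=x_*$. Then $\xi\ge0$, so $T_k\ge-s$ for every $k$. Let $K$ and $\rho$ be
as in Theorem~\ref{thmodel}. The assumption on $N$ means that $10s\le\rho$. Let $J$
be the set of indices $k$ such that $x^k\in Q$ and $\|g(x^k)\|\le70Ks^\nu$. We show
that $T_k\ge s/4$ for $k\notin J$.

This is clear if $\xi(x^k)+\xi(y^k)\ge5s/4$. Otherwise, both points lie in $Q$ by
\eqref{outside}. Put $\Delta=\|g(x^k)-g(y^k)\|$. Since $\gamma(p)=\xi(p)\|g(p)\|$,
inequality \eqref{star} with the parameter $10s$ gives
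\[
\Delta\le21Ks^\nu+\tfrac18\bigl(\|g(x^k)\|+\Delta\bigr).
\]
As $k\notin J$, we obtain
\[
\Delta\le24Ks^\nu+\tfrac17\|g(x^k)\|\le\tfrac12\|g(x^k)\| .
\]
The angle between $g(x^k)$ and $g(y^k)$ is therefore at most $\pi/6$. So
$c_k\ge2/3$ and $T_k\ge s/4$.

Now \eqref{sumT} implies $(N-|J|)/4-|J|\le N/8$, that is, $|J|\ge N/10$. If $K=0$,
an exact solution has been found. Otherwise $S\ge N/(700Ks^\nu)$, and so
$9Ns/(8S)\le800Ks^{1+\nu}$.
\end{proof}

The lower bound starts from the classical nonsmooth function of Nemirovski and
Yudin \cite{NY}. We join it to its own smoothing along an extra direction, which
the method cannot discover.

\begin{theorem}\label{thlower}
Let $Q\subset\R^n$ be the ball of diameter $D$ centred at the origin. Let
$0<r\le D/32$, $\nu\in[0,1]$, $L_\nu\ge0$ and $n\ge2N+3$. Consider any
deterministic method that evaluates $g$ at $N$ points of $Q$ and returns
$\tilde y\in Q$.
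\begin{enumerate}
\item[(a)] There is a bounded monotone operator, $(\nu,L_\nu,r)$-smooth near a
solution with $B\subset Q$, for which
\[
\Gap(\tilde y)\ge\frac{L_\nu D^{2+\nu}}{5120\,r\,(N+1)^{(1+\nu)/2}} .
\]
\item[(b)] If $N+1<D^2/(64r^2)$, then $\Gap(\tilde y)$ can be made arbitrarily
large by a monotone operator that vanishes on a ball $B\subset Q$ of radius $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $R=D/2$, $m=N+1$ and $\tau=R/(2\sqrt m)$. Given orthonormal vectors
$e_0,\dots,e_m$, write $x=u+\lambda e_0$ with $u\perp e_0$. Define
\[
u_*=-\tau\sum_{i=1}^me_i,\qquad x_*=u_*-\frac R2e_0,\qquad
\phi_0(u)=\max\Bigl\{0,\max_{1\le i\le m}\ip{e_i}{u-u_*}\Bigr\}.
\]
Then $\|x_*\|=R/\sqrt2$, so the ball $B$ of radius $r$ around $x_*$ lies in $Q$. Let
$i(u)$ be the smallest index attaining the inner maximum. Each operator below has
the property
\begin{equation}\label{form}
g(x)=b\,e_{i(u)}\quad\text{if }\lambda=0\text{ and }\phi_0(u)\ge\tau/2,
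\end{equation}
where $b\ge b_0\ge0$ depends only on $\phi_0(u)$ and the numerical parameters.

We first show that, for a suitable choice of the vectors, \eqref{form} implies
\begin{equation}\label{gaplow}
\Gap(\tilde y)\ge b_0\tau/2 .
\end{equation}
Let $x_1,\dots,x_N$ be the queries, and put $x_m=\tilde y$. After seeing $x_k$,
choose $e_k$ orthogonal to $x_1,\dots,x_k,e_1,\dots,e_{k-1}$. At the end, choose
$e_0$ orthogonal to all the $x_k$ and $e_k$. This is possible because $n\ge2m+1$.
At $x_k$ we have $\lambda=0$ and $\ip{e_i}{x_k-u_*}=\tau$ for all $i\ge k$. Thus
$\phi_0(x_k)\ge\tau$ and $i(x_k)\le k$. The answer \eqref{form} is determined by
$e_1,\dots,e_k$, so the construction is consistent.

The point $z=(\tilde y+u_*)/2\in Q$ has $\lambda=0$ and
$\phi_0(z)\ge\ip{e_m}{z-u_*}=\tau/2$. Hence
\[
\ip{g(z)}{\tilde y-z}=b\ip{e_{i(z)}}{z-u_*}=b\,\phi_0(z),
\]
which proves \eqref{gaplow}.

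(b) Here $\tau>2r$. Take $g(x)=b\,e_{i(u)}$ if $\phi_0(u)>r$, and $g(x)=0$
otherwise. This is a subgradient field of the convex function
$b\max\{\phi_0(u)-r,0\}$. It vanishes on $B$, and the constant $b>0$ is arbitrary.

(a) Put $\mu=\tau/4$ and
\[
\bar\phi(u)=\min_{w\perp e_0}\Bigl\{\phi_0(w)+\frac{\|u-w\|^2}{2\mu}\Bigr\},\qquad
\phi=\max\{\bar\phi,\ 2\phi_0-\mu\}.
\]
The function $\phi_0$ is convex, nonnegative and $1$-Lipschitz. Therefore its Moreau
envelope $\bar\phi$ is convex and nonnegative, has a $\mu^{-1}$-Lipschitz gradient of
norm at most $1$, and satisfies $\phi_0-\mu/2\le\bar\phi\le\phi_0$. It follows that
$\bar\phi(u_*)=0$, $\nabla\bar\phi(u_*)=0$ and
\[
\bar\phi\le\phi\le2\bar\phi,\qquad\phi=2\phi_0-\mu\ \text{ wherever }\phi_0>\mu .
\]
With $\ell=R/4$ and $t=\lambda+R/2+2r$, define
\[
f(u,\lambda)=
\begin{cases}
2Rt,&t\le0,\\
t\,\bar\phi(u),&0\le t\le\ell,\\
(2\ell-t)\bar\phi(u)+(t-\ell)\phi(u),&\ell\le t\le2\ell,\\
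\ell\,\phi(u),&t\ge2\ell .
\end{cases}
\]
This function is continuous, and convex in $u$. For $\|u\|\le R$ it is concave in
$\lambda$, because its successive slopes satisfy
$2R\ge\bar\phi\ge\phi-\bar\phi\ge0$. Hence any selection
\[
g(x)\in c\,\bigl(\partial_uf,\,-\partial_\lambda f\bigr),\qquad
c=\frac{L_\nu\mu^\nu}{10r},
\]
is monotone on $Q$, with $\|g\|\le3cR$. At $\lambda=0$ we have $t>2\ell$. So the
selection can be made to satisfy \eqref{form} with $b=b_0=cR/2$.

On $B$ we have $r\le t\le3r<\ell$. There
$g=c\,(t\nabla\bar\phi(u),-\bar\phi(u))$ and
$\|\nabla\bar\phi(u)\|\le\min\{1,r/\mu\}$. In particular, $g(x_*)=0$. For
$x,x'\in B$ and $\sigma=\|x-x'\|\le2r$,
\begin{align*}
\|g(x)-g(x')\|&\le c\bigl(3r\min\{2,\sigma/\mu\}+2\sigma\min\{1,r/\mu\}\bigr)\\
&\le5cr\min\{2,\sigma/\mu\}\le10cr(\sigma/\mu)^\nu=L_\nu\sigma^\nu .
\end{align*}
Thus $g$ is $(\nu,L_\nu,r)$-smooth near $x_*$. Finally, \eqref{gaplow} gives
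\[
\Gap(\tilde y)\ge\frac{cR\tau}4
=\frac{L_\nu D^{2+\nu}}{80\cdot4^{1+2\nu}\,r\,m^{(1+\nu)/2}},
\]
and $80\cdot4^{1+2\nu}\le5120$.
\end{proof}

\begin{remark}
The quantity $9Ns/(8S)$ is computable. We may therefore run Algorithm~\ref{alg2}
with $N=1,2,4,\dots$ until it is at most $\eps$. For $r\le D/32$,
Theorems~\ref{thnorm} and~\ref{thlower} show that this procedure is optimal, and
that the dimension-free deterministic complexity is
\begin{equation}\label{theta}
\Theta\left(\frac{D^2}{r^2}
+\Bigl(\frac{L_\nu D^{2+\nu}}{r\eps}\Bigr)^{\frac2{1+\nu}}\right),
\end{equation}
with absolute constants. For convex minimization, the normalized subgradient method
achieves \eqref{theta} with $L_\nu D^{1+\nu}/\eps$ inside the inner parentheses
\cite{Nes04,Grim}. So the additional factor $D/r$ separates VIs from minimization.
\end{remark}

\begin{remark}\label{remcalm}
The ball cannot be replaced by its centre. In the notation of the last proof, put
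$t=\min\{\lambda+R/2,R/4\}$ and
\[
f(u,\lambda)=\tfrac12\max\{\phi_0(u)+t,0\}^2-\tfrac12t^2 .
\]
This function is convex in $u$. Its derivative in $t$ is $\max\{\phi_0(u),-t\}$,
which is nonnegative and nonincreasing in $t$. Hence $f$ is concave in $\lambda$.
Since $\phi_0(u)\le\|u-u_*\|$ and $|t|\le|\lambda+R/2|$, the associated monotone
operator satisfies $g(x_*)=0$ and
\[
\|g(x)-g(x_*)\|\le2\|x-x_*\|\qquad\forall x\in Q .
\]
A suitable selection satisfies \eqref{form} with $b=\phi_0(u)+R/4$. By
\eqref{gaplow}, $\Gap(\tilde y)\ge R^2/(16\sqrt{N+1})$. Thus a Lipschitz bound at the
solution alone still requires $\Omega(\eps^{-2})$ evaluations. In minimization, the
same bound gives $O(1/\eps)$.
\end{remark}

\section{On the backtracking rule}

We now return to the method of \cite{Ston}, in the Euclidean case with $h=0$ and
exact projections. At a point $x$, with a trial step $\eta'=1/L$, it computes
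\[
y=\pi_Q(x-\eta'g(x)),\qquad x^+=\pi_Q(x-\eta'g(y)).
\]
The step is accepted if
\begin{equation}\label{test}
\ip{g(y)-g(x)}{y-x^+}\le\frac{\|y-x\|^2+\|x^+-y\|^2}{2\eta'}+\delta,
\end{equation}
and halved otherwise. (The arXiv text of \cite{Ston} has $\|y-y\|^2$ in place of
$\|x^+-y\|^2$, evidently a misprint. Our argument covers both readings.) The first
trial step is $2/L^0$, and each later iteration begins by doubling the last accepted
step. The output $\tilde y$ is the average of the accepted points $y$, weighted by
the steps. The method stops when the accepted steps sum to at least
$\max_{x\in Q}V(x,x^0)/\eps$. The universal version uses $\delta=\eps/2$.

\begin{theorem}\label{thback}
Let $0<\eps\le10^{-2}$, $0\le\delta\le\eps$ and $2\le L^0\le1/\eps$. Let
$Q\subset\R^2$ be the disc of radius $3$ centred at the origin, $x^0=(1,0)$ and
$d(x)=\frac12\|x-x^0\|^2$. There is a monotone operator $g$ with the following
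properties.
\begin{enumerate}
\item[(a)] $\|g\|\le2$ on $Q$, the only solution is $x_*=0$, and $g$ is linear and
$1$-Lipschitz on the disc $\|x\|\le1/2$.
\item[(b)] After any $1\le N\le1/(80\eps^2)$ iterations, the backtracking method has
not stopped and $\Gap(\tilde y)\ge4\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. Let $\eta\in[2\eps,4\eps)$ have the form
$2^{1-j}/L^0$ with an integer $j\ge0$. Put
\[
\theta=10\eps,\qquad\sigma=\eta\theta<40\eps^2,\qquad q=1-i\sigma-\sigma^2,\qquad
T=\lfloor1/(2\sigma)\rfloor,
\]
\[
C=\conv\bigl(\{|x|\le1/2\}\cup\{q^k,\ q^k(1-i\sigma):0\le k\le T\}\bigr).
\]
Let $v(x)=0$ on $C$. Outside $C$, let $v(x)$ be the unit vector along $x-\pi_C(x)$.
Then $v$ is a subgradient field of the distance to $C$, so
\[
g(x)=i\theta x+v(x)
\]
is monotone. Outside $C$ we have $\ip{g(x)}{x}\ge1/2$. Hence every solution lies in
$C$, which is in the interior of $Q$, and must be a zero of $i\theta x$. This
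gives (a).

Note that $1-\sigma^2\le|q|^2<1$ and $|q|^T>0.99$. Also $\arg q=-\beta$, where
$\beta=\arctan\frac{\sigma}{1-\sigma^2}\in[\sigma,1.01\sigma]$. We claim that
\begin{equation}\label{notinC}
p_k:=q^k(1-2i\sigma)\notin C,\qquad0\le k\le T .
\end{equation}
It suffices to check $\re(p/p_k)<1$ for each point $p$ generating $C$. For points of
the disc, and for points with index at least $k$, this follows from $|p|<|p_k|$. For
a point with index $k-l$, $l\ge1$, we have $|p/p_k|\le|q|^{-l}\le e^{l\sigma^2}$.
The argument $\alpha$ of $p/p_k$ satisfies
\[
(l+\tfrac12)\sigma\le l\beta+\arctan2\sigma-\arctan\sigma\le\alpha
\le T\beta+2\sigma<\frac\pi2 .
\]
Since $\cos\alpha\le e^{-\alpha^2/2}$ and $(l+\frac12)^2>2l$, we again get
$\re(p/p_k)<1$. This proves \eqref{notinC}.

Suppose that the method is at $x=q^k$ with $k\le T$. For a trial step $\eta'\le1$,
neither projection is active, and \eqref{test} is equivalent to
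\begin{equation}\label{test2}
\eta'\bigl(|g(y)-g(x)|^2-|g(x)|^2\bigr)\le2\delta .
\end{equation}
If $2\eta\le\eta'\le1$, then $p_k$ lies on the segment from $x\in C$ to $y$, so
$y\notin C$. In that case $|g(y)-g(x)|\ge1-\theta^2\ge0.99$, while $|g(x)|\le0.1$ and
$\eta'\ge4\eps$. Hence \eqref{test2} fails.

If $\eta'=\eta$, then $y=q^k(1-i\sigma)\in C$ and $x^+=q^{k+1}$. The left side of
\eqref{test} equals $\sigma^2|y-x|^2/\eta$, so the step is accepted. By induction,
the first $T$ iterations all use the step $\eta$.

If $N\le1/(80\eps^2)$, then $N\le T$. The accepted steps sum to at most
$1/(20\eps)$, whereas stopping requires $8/\eps$. Every accepted point $y$ has
modulus at least $0.99$ and argument in $[-0.51,0]$. Thus $|\tilde y|\ge0.8$, and
\[
\Gap(\tilde y)\ge\max_{|x|\le1/2}\ip{i\theta x}{\tilde y-x}
=\frac{\theta|\tilde y|}2\ge4\eps .\qedhere
\]
\end{proof}

\begin{remark}
On this problem Algorithm~\ref{alg1} needs $O(1/\eps)$ evaluations of $g$.
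Algorithm~\ref{alg2} needs only $O(1)$, because the local Lipschitz constant is
$10\eps$. Backtracking meets a point with $\gamma\ge1/2$ at every iteration after the
first, but discards it. Algorithms~\ref{alg1} and~\ref{alg2} use such points in their
updates, and the resulting progress limits how often they can occur.
\end{remark}

\section{Conclusion}

For a monotone VI, the order $\eps^{-2/(1+\nu)}$ requires smoothness only in a
neighbourhood of one solution. Monotonicity transfers this smoothness to the whole
feasible set, up to an error that is offset by the progress of the method. This gives
a rigorous sufficient condition for the rate $O(1/\eps)$ on problems of the kind
tested in \cite{Ston}, although we make no claim about that particular run. For
interior solutions, \eqref{theta} is the exact order of the complexity. The guarantee
depends on the step rule and fails for the usual backtracking.

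Some questions remain open. We do not know whether the term containing $M$ in
\eqref{count} can be replaced by $D^2/\rho^2$ for boundary solutions and composite
problems. Our lower bound covers deterministic methods only. It would also be
interesting to find an analogue of Theorem~\ref{thmodel} for abstract equilibrium
problems in which the generalized smoothness condition of \cite{Ston} holds only near
a solution.

\end{document}
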